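\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Proof of the Selection Consistency of BIC in Ultra-high Dimensional Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Lian (2011) states that a modified Bayesian information criterion (BIC), computed from spline fits, recovers the nonzero components of a sparse additive model even when the dimension is exponential in a power of the sample size. We give an elementary proof under the same rate conditions. It rests on one inequality for the distance from a random vector to a subspace, which comes from a Gaussian integral and is used twice: once for the noise, and once for a component that an underfitted model leaves out. No tail bound for quadratic forms, convergence rate or eigenvalue estimate is imported. We also make explicit a uniform identifiability condition on which the original proof relies, and show by example that the theorem is false without it.

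\textbf{Keywords:} Additive models; Bayesian information criterion (BIC); Conditional variance; Selection consistency; Sub-Gaussian noise.
\end{abstract}

\section{Introduction}

When a regression has far more covariates than observations, some irrelevant covariates will fit the response well by chance. The BIC of \citet{schwarz78} does not account for the size of such a search. For linear models, \citet{chen08} and \citet{wang09} restored its consistency by enlarging the penalty. Sub-Gaussian or heavier-tailed errors and strongly correlated designs are treated by \citet{szulc14}, \citet{guo20} and \citet{zhang26}. The general consistency theorems in these three papers take as a hypothesis that the mean vector is far from the column space of each underfitted model.

In an additive model \citep{stone85} the column spaces are random and of growing dimension, and proving this separation is the main task. \citet{huangyang04} studied BIC for spline fits of additive autoregressions, and \citet{lian11} treated ultra-high dimensional additive regression with sub-Gaussian noise. Lian's proof works with the spline coefficients. It draws on the convergence rate of \citet{stone85}, the stability of the B-spline basis, the eigenvalue bounds in Lemma 3 of \citet{huang10}, and an inequality of \citet{mikosch91} for quadratic forms. For a related criterion with Gaussian noise, \citet{wahl14} works with projections instead. He obtains the separation from a uniform comparison of empirical and population norms, based on a Rudelson--Vershynin type bound and Talagrand's inequality. Is such machinery needed for Lian's theorem?

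In this paper we show that it is not. Suppose a model omits the $j$th component, and condition on the other covariates involved. The model space is then fixed, and the unpredictable part of the omitted component is a vector of independent, bounded, centered variables. It is thus a second noise vector. The inequality which says that a small subspace cannot fit the noise also says that it cannot fit the omitted component. That inequality takes a few lines to prove, and the spline coefficients are never estimated.

Both devices have precedents. Integrating a sub-Gaussian moment bound against a Gaussian weight is the method of mixtures \citep{pena04}. \citet{hsu12} use it for quadratic forms, and our Lemma \ref{lem:1} is a variant of their bound. Omitted covariates are treated as noise in Gaussian linear models by \citet{wainwright09}; see \citet{gao25} for correlated Gaussian designs. Freezing a subspace and bounding its distance from a random vector is also familiar in random matrix theory \citep{tao06}. Our contribution is to combine these ideas so that they replace the analysis of the spline design.

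One correction to the statement is unavoidable. Its printed conditions allow an irrelevant covariate to be an arbitrarily accurate copy of a relevant one, and then the conclusion fails. The original proof excludes this tacitly, by using eigenvalue bounds with the same constants for all models. Our condition (c6) is implied by those bounds, so every case covered by the original argument is covered here. It also holds whenever the low dimensional joint densities are uniformly bounded below.

\section{Bayesian Information Criterion for Least Squares Spline Fits}

We observe $n$ independent copies of a response and a covariate vector $X=(X_1,\ldots,X_p)^T$, with
\begin{equation}\label{eqn:model}
Y_i=\mu_0+\sum_{j=1}^p f_{0j}(X_{ij})+\epsilon_i,\qquad Ef_{0j}(X_j)=0.
\end{equation}
The nonzero components are indexed by $S_0=\{1,\ldots,s\}$. The dimension, the law of $X$ and the components may change with $n$. Write
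\[\|f_{0j}\|^2=Ef_{0j}(X_j)^2,\qquad \beta=\min_{j\in S_0}\|f_{0j}\|.\]
For vectors, $\|\cdot\|$ is the Euclidean norm, and
\[D(y,V)=\min_{v\in V}\|y-v\|^2\]
is the squared distance from $y\in\mathbb{R}^n$ to a subspace $V$.

Take the $(K+1)$-dimensional space of splines of fixed order $q$ on $[0,1]$ with equally spaced knots. Evaluating its members at $X_{1j},\ldots,X_{nj}$ and subtracting sample means gives the column space of the centered $n\times K$ B-spline matrix $Z_j$. For $S\subseteq\{1,\ldots,p\}$, let $V_S$ be spanned by $(1,\ldots,1)^T$ and the columns of $Z_j$, $j\in S$. This space has dimension at most $|S|K+1$ and depends only on the covariates in $S$. With $Y=(Y_1,\ldots,Y_n)^T$, the residual sum of squares is $R(S)=D(Y,V_S)$.

Fix an integer $M$ and call $S$ a \emph{candidate} if $|S|\le M$. The selected model $\hat S$ is a candidate that minimizes
\begin{equation}\label{eqn:bic}
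BIC(S)=\log R(S)+pen(S).
\end{equation}
The penalty $pen(S)\ge0$ is general, the leading example being
\begin{equation}\label{eqn:pen}
pen(S)=|S|K\log(pn)/n.
\end{equation}
The conditions of \citet{lian11} are as follows, with constants that do not depend on $n$.
\begin{itemize}
\item[(c1)] The density of $X$ is continuous and has support $[0,1]^p$. The densities of the individual $X_j$ lie between two positive constants.
\item[(c2)] The errors are centered, independent of the covariates and of variance $\sigma^2>0$, and $E\exp(u\epsilon_i)\le\exp(\alpha^2u^2/2)$ for all real $u$.
\item[(c3)] For some $d>1/2$ with $q\ge d+2$, each $f_{0j}$ satisfies $|f_{0j}^{(k)}(x)-f_{0j}^{(k)}(y)|\le C|x-y|^{d-k}$, where $k=\lceil d\rceil-1$.
\item[(c4)] $1\le s\le M$.
\item[(c5)] $K\to\infty$, $K\log(pn)/n\to0$, and
\[K\log(pn)/n+K^{-2d}+pen(S_0)=o(\beta^2).\]
The gap $\Delta=\min\{pen(S)-pen(S_0):S\supsetneq S_0,\ |S|\le M\}$ is positive, with $K^{-2d}=o(\Delta)$ and $K\log(pn)/n=O(\Delta)$.
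\end{itemize}
We take it as understood that $pen(S_0)\to0$. For (\ref{eqn:pen}) this is part of (c5). For any other penalty it follows from (c5) when $\beta$ is bounded, which the original proof presumes when it linearizes the logarithm.

The identifiability condition asks that a relevant covariate cannot be replaced by a few others. Either a population form or a sample form will do.
\begin{itemize}
\item[(c6)] For some constant $\kappa>0$, at least one of the following holds. Here $S$ ranges over the candidates, $j$ ranges over $S_0\setminus S$, and $T=(S\cup S_0)\setminus\{j\}$.
\begin{itemize}
\item[(i)] $E\,\mathrm{Var}(f_{0j}(X_j)\mid X_T)\ge\kappa\|f_{0j}\|^2$ for all $S$ and $j$.
\item[(ii)] With probability tending to 1, $D(Z_jb,V_T)\ge\kappa\|Z_jb\|^2$ for all $S$, $j$ and $b\in\mathbb{R}^K$.
\end{itemize}
\end{itemize}
Form (ii) is contained in what the original proof uses, namely that the Gram matrices of all the models $S\cup S_0$ have eigenvalues between $c_1n/K$ and $c_2n/K$. Indeed, these bounds give
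\[D(Z_jb,V_T)\ge c_1(n/K)\|b\|^2\ge(c_1/c_2)\|Z_jb\|^2.\]
Form (i) assumes nothing about the sample or the splines. It holds with $\kappa=1$ for independent covariates. It also holds if the densities of the vectors $X_{S\cup S_0}$ are at least $c_0>0$, the kind of assumption made by \citet{stone85}. In that case, if $C_0$ bounds the marginal densities, every function $h$ satisfies
\[E\{f_{0j}(X_j)-h(X_T)\}^2\ge c_0\min_{a\in\mathbb{R}}\int_0^1(f_{0j}(x)-a)^2\,dx\ge\frac{c_0}{C_0}\|f_{0j}\|^2.\]

\begin{thm}\label{thm:1}
Under (c1)--(c6), $P(\hat S=S_0)\to1$.
\end{thm}

The proof is in the Appendix. When $K\asymp n^{1/(2d+1)}$ we have $K^{-2d}\asymp K/n$, and (c5) for the penalty (\ref{eqn:pen}) reduces to the conditions of Lian's corollary.

\begin{cor}\label{cor:1}
Let $K\asymp n^{1/(2d+1)}$, $\log p=o(n^{2d/(2d+1)})$ and $n^{-2d/(2d+1)}\log(pn)=o(\beta^2)$. Under (c1)--(c4) and (c6), the penalty (\ref{eqn:pen}) gives $P(\hat S=S_0)\to1$.
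\end{cor}

\section{Bayesian Information Criterion for Nearly Duplicated Covariates}

This section, which is not used in the proof, explains the role of (c6). \citet{wahl14} already noted that a condition of this kind is essential for variable selection.

First, (c6) adds only uniformity in $n$. For $j\in S_0$, choose intervals $I,I'$ on which the continuous nonconstant function $f_{0j}$ has disjoint ranges. By (c1) the density of $X$ is positive on a dense open subset of the cube. Hence it is positive on a box $I_1\times J$ with $I_1\subseteq I$, and on a box $I_1'\times J'\subseteq I'\times J$, where the first factor refers to $X_j$. Given that the other covariates take a value in $J'$, the variable $f_{0j}(X_j)$ has positive variance. So for each $n$, form (i) holds with some $\kappa_n>0$.

Second, the uniformity cannot be dropped. Take $p=n$, $s=1$, $\mu_0=0$, $f_{01}(x)=\cos2\pi x$, standard normal errors, $K\asymp n^{1/(2d+1)}$ and the penalty (\ref{eqn:pen}). Let $X_1$ be uniform on $[0,1]$ and
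\[X_j=X_1+\eta_j \pmod 1,\qquad \eta_j\sim N(0,j^{-2}),\quad j\ge2,\]
with $X_1,\eta_2,\eta_3,\ldots$ independent. The joint density is a product of wrapped normal densities, so it is continuous and strictly positive, and every marginal is uniform. Thus (c1)--(c5) hold.

Let $P$ be the law of the data, and $Q$ their law when $X_p$ replaces $X_1$ in (\ref{eqn:model}). The Kullback--Leibler divergence between them is
\[\frac n2E(\cos2\pi X_1-\cos2\pi X_p)^2\le2\pi^2nE\eta_p^2=\frac{2\pi^2}{n}.\]
For $A=\{R(\{1\})<R(\{p\})\}$, Pinsker's inequality gives $P(A)\le Q(A)+\pi/\sqrt n$. Since $(X_1,X_p)$ is exchangeable,
\[Q(A)=P\big(R(\{p\})<R(\{1\})\big)\le1-P(A).\]
Hence $P(A)\le1/2+o(1)$. Ties have probability zero once $K+1<n$: the vector $(X_{1p},\ldots,X_{np})^T\in V_{\{p\}}$ almost surely lies outside $V_{\{1\}}$, so that, given the covariates, $R(\{1\})-R(\{p\})$ is a nonzero quadratic form in the Gaussian vector $Y$. The two models carry the same penalty, and therefore
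\[\limsup_{n\to\infty}P(\hat S=S_0)\le1/2.\]
Conditions (c1)--(c5) alone thus imply neither consistency nor the uniform eigenvalue bounds.

\section{Conclusion and Discussion}

The consistency of the criterion comes down to one fact: a subspace of dimension $r$ cannot absorb much more than $r$ units of variance from a sub-Gaussian vector, whether that vector is the error or an omitted signal. Under form (i) of (c6), splines enter only through their dimension and their approximation error, so other bases with these two properties can be used without changing the proof.

The argument also gives slightly more than was stated, since its stochastic error is of order $K+\log(pn)$ rather than $K\log(pn)$. It applies to $pen(S)=|S|w_n$ whenever
\[\frac{K+\log(pn)}{n}+K^{-2d}=o(w_n),\qquad w_n=o(\min(\beta^2,1)).\]
For fixed components this permits $\log p=o(n)$. We have kept $M$ fixed, as in the original theorem, and have not revisited Lian's discussion of tuning the adaptive group LASSO.

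\section*{Appendix: Proofs}

We quote two textbook facts. The first is Hoeffding's lemma: a centered variable with $|\xi|\le H$ satisfies $E\exp(u\xi)\le\exp(H^2u^2/2)$. The second is that under (c3) there are splines $g_j$ with $\sup|f_{0j}-g_j|\le CK^{-d}$ \citep[Chapter XII]{deboor01}. Here and below $C$ is a constant, free of $n$ and $S$, whose value may change. Let $f=Y-\epsilon$ be the mean vector, and let $g\in V_{S_0}$ be obtained from it by replacing each $f_{0j}$, $j\in S_0$, with $g_j$. Then $\|f-g\|^2\le CnK^{-2d}$.

Put
\[\delta=\frac{K+\log(pn)}{n}+K^{-2d},\qquad t=\log n+M\log(p+1).\]
There are at most $e^t/n$ candidates, and each has $\dim V_S+t\le Cn\delta$. Since $K+\log(pn)=o(K\log(pn))$, condition (c5) gives
\begin{equation}\label{eqn:rates}
\delta+pen(S_0)=o(\min(\beta^2,1)),\qquad\delta=o(\Delta).
\end{equation}

\begin{lem}\label{lem:1}
Let $m\in\mathbb{R}^n$ and an $r$-dimensional subspace $V$ be fixed. Suppose that $a>0$ and that the random vector $\zeta$ satisfies $E\exp(u^T\zeta)\le\exp(a^2\|u\|^2/2)$ for all $u\in\mathbb{R}^n$. Then, with probability at least $1-e^{-t}$,
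\[D(m+\zeta,V)\ge\|\zeta\|^2+\tfrac12D(m,V)-4a^2(r+t).\]
\end{lem}
\textit{Proof of Lemma \ref{lem:1}.} Let $\lambda=1/(4a^2)$. For each $v\in V$, expanding the square gives
\[E\,e^{\lambda\|\zeta\|^2-\lambda\|m+\zeta-v\|^2}\le e^{(-\lambda+2\lambda^2a^2)\|m-v\|^2}=e^{-\lambda\|m-v\|^2/2}.\]
Integrate both sides over $v\in V$. By Pythagoras, $\int_Ve^{-\gamma\|y-v\|^2}dv=(\pi/\gamma)^{r/2}e^{-\gamma D(y,V)}$ for every $y$ and $\gamma>0$, so
\[E\exp\Big\{\lambda\Big(\|\zeta\|^2+\tfrac12D(m,V)-D(m+\zeta,V)\Big)\Big\}\le2^{r/2}\le e^r.\]
Markov's inequality finishes the proof.\hfill$\Box$

\begin{lem}\label{lem:2}
With probability tending to 1, $D(f,V_S)\ge\kappa n\beta^2/4$ for all candidates $S\not\supseteq S_0$.
\end{lem}
\textit{Proof of Lemma \ref{lem:2}.} For each such $S$ pick $j\in S_0\setminus S$, and let $T=(S\cup S_0)\setminus\{j\}$ and $H_j=2\sup|f_{0j}|$. We have $H_j\le C(1+\|f_{0j}\|)$. Indeed, $f_{0j}$ is within $C$ of its Taylor polynomial by (c3), all norms on polynomials of a given degree are equivalent, and the density of $X_j$ is bounded below. Thus (\ref{eqn:rates}) gives
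\begin{equation}\label{eqn:sup}
H_j^2\delta=o(\|f_{0j}\|^2).
\end{equation}

Suppose (c6)(i) holds, and set
\[\xi_i=f_{0j}(X_{ij})-E[f_{0j}(X_{ij})\mid X_{iT}],\qquad i=1,\ldots,n.\]
Given $X_{1T},\ldots,X_{nT}$, the space $V_S$ and the vector $m=f-\xi$ are fixed, while the $\xi_i$ are independent, centered and bounded by $H_j$. By Hoeffding's lemma, Lemma \ref{lem:1} applies conditionally with $\zeta=\xi$ and $a=H_j$. So, with probability at least $1-e^{-t}$,
\[D(f,V_S)\ge\|\xi\|^2-CH_j^2n\delta.\]
Unconditionally the $\xi_i$ are i.i.d., and $e^{-x}\le1-x/2$ on $[0,1]$ gives $E\exp(-\|\xi\|^2/H_j^2)\le\exp\{-nE\xi_1^2/(2H_j^2)\}$. By Markov's inequality, with probability at least $1-e^{-t}$,
\[\|\xi\|^2\ge\tfrac12nE\xi_1^2-H_j^2t\ge\tfrac12\kappa n\|f_{0j}\|^2-CH_j^2n\delta.\]
Both displays hold for all $S$ with probability at least $1-2/n$, and (\ref{eqn:sup}) gives the claim.

Suppose instead that (c6)(ii) holds. Let $v_j$ be the vector $(g_j(X_{ij}))_{i\le n}$ centered at its sample mean, so that $v_j$ is in the column space of $Z_j$. Since $g-v_j\in V_T$ and $V_S\subseteq V_T$, on the event in (ii) we have
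\[D(f,V_S)^{1/2}\ge D(v_j,V_T)^{1/2}-\|f-g\|\ge\sqrt\kappa\,\|v_j\|-C\sqrt nK^{-d}.\]
Now $\|v_j\|/\sqrt n$ is within $CK^{-d}$ of the sample standard deviation of the $f_{0j}(X_{ij})$. The latter is $(1+o_P(1))\|f_{0j}\|$ by Chebyshev's inequality, because $H_j^2/n=o(\|f_{0j}\|^2)$ by (\ref{eqn:sup}). There are at most $M$ values of $j$, and $K^{-d}=o(\beta)$, so the claim follows.\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm:1}.} Condition on all the covariates and apply Lemma \ref{lem:1} with $m=f$, $\zeta=\epsilon$ and $a=\alpha$. With probability at least $1-1/n$, every candidate satisfies
\begin{equation}\label{eqn:lower}
R(S)\ge\|\epsilon\|^2+\tfrac12D(f,V_S)-Cn\delta.
\end{equation}
The variable $\epsilon^T(f-g)$ has mean zero and variance at most $Cn\delta$, and $n\delta\to\infty$. Hence, with probability tending to 1,
\begin{equation}\label{eqn:upper}
R(S_0)\le\|\epsilon+f-g\|^2\le\|\epsilon\|^2+Cn\delta.
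\end{equation}
These two bounds and the law of large numbers show that $R(S_0)/n\to\sigma^2$ in probability. Subtract (\ref{eqn:upper}) from (\ref{eqn:lower}) and divide by $R(S_0)$. With probability tending to 1,
\begin{equation}\label{eqn:ratio}
\frac{R(S)}{R(S_0)}\ge1+\frac{D(f,V_S)}{4n\sigma^2}-C\delta\qquad\text{for all candidates }S.
\end{equation}
We work on this event and that of Lemma \ref{lem:2}, with $n$ large.

\textit{Part 1: $S\not\supseteq S_0$.} By Lemma \ref{lem:2} and (\ref{eqn:rates}), the right side of (\ref{eqn:ratio}) is at least $1+c\beta^2$, where $c=\kappa/(32\sigma^2)$. Concavity of the logarithm and (\ref{eqn:rates}) give
\[BIC(S)-BIC(S_0)\ge\min(\beta^2,1)\log(1+c)-pen(S_0)>0.\]

\textit{Part 2: $S\supsetneq S_0$.} The right side of (\ref{eqn:ratio}) is at least $1-C\delta$, so by (\ref{eqn:rates}),
\[BIC(S)-BIC(S_0)\ge\Delta-2C\delta>0.\]

Thus $S_0$ is the unique minimizer of (\ref{eqn:bic}) with probability tending to 1.\hfill$\Box$

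\end{document}
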